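# Cost-Efficient LLM Evaluation: A Short Proof of the Sharp Replication Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can pass a task on one run and fail it on the next. An evaluator with a fixed budget sees only some runs and must report how uncertain the resulting score is. Cheng et al. (2026) found the best possible rates for the width of a confidence interval when the runs within each task agree, both with and without full task coverage. We prove both rates by one short, elementary argument. The upper bound needs two variance calculations. The lower bound generates outcomes from fair coins and counts the coins that the evaluator has not seen. It applies to adaptive evaluators and uses the same construction for small and large benchmarks. The proof also allows a wider range of confidence levels and gives explicit constants that do not depend on the number of runs per task.

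## 1 Introduction

Benchmark scores are often estimated from a small part of a planned evaluation. Suppose there are $M$ tasks with $L$ planned runs each, and the budget pays for $M+t$ complete runs. If the runs within every task agree, one run per task determines the score. The evaluator does not know that they agree, however, and the reported interval must remain valid if they do not.

Cheng et al. (2026, Theorems 3 and 4) determined the price of this requirement. Their *sharp replication laws* say that the best worst-case expected width on such benchmarks has order $1/\sqrt{MD}$. Here $D=t+1$ if every task must be observed, and $D=t+\sqrt M$ if tasks may be skipped.

The rate has a simple explanation. An evaluator who makes about $D$ repeats can overlook a random set of about $M/D$ tasks with variable outcomes. If their unseen outcomes are fair coins, those coins move the score by about $\sqrt{M/D}/M=1/\sqrt{MD}$. We choose a distribution of outcomes under which this explanation becomes a proof.

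This note contributes the following.

- **A lower bound by counting coins.** We give most tasks one coin and a few tasks three. A single inequality then covers both policy classes and every budget.
- **An upper bound from variances.** One closed-form interval attains both rates, without exponential tail bounds.
- **A stronger statement at no extra cost.** The constants are independent of $L$, and the range of error levels grows from $\alpha\le1/12$ to $\alpha<1/6$.

## 2 Related work

**The replication laws.** The model, the two rates, and the design that repeats a random subset of tasks are due to Cheng et al. (2026). Theirs is the only earlier proof we know. We keep several of its ideas: placing decisive events at the last step, bounding repeats in terms of skipped tasks, and comparing the likelihood of a transcript under a pure prior and a prior with about $M/D$ mixed tasks. They also use the spread of unseen fair coins to handle skipped tasks. Our change of prior lets that argument handle unseen runs as well. We assume none of their results.

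**Uncertainty from repeated observations.** Low (1997) and Cai and Low (2004) bound expected width on a small model when coverage is required on a larger one. Lee and Barber (2021) use repeated feature values for distribution-free inference on a conditional mean. Their radius, like ours, is an error estimate divided by an error probability. In LLM evaluation, Gao et al. (2027) use a few repeated tasks to obtain asymptotically accurate coverage. Sarkar and Baichoo (2026) study the certification of test-time scaling curves.

**Fair coins and adaptive queries.** Lemma 2 is a weak form of the Littlewood–Offord inequality of Erdős (1945). We include its proof, which uses the random ordering idea of Lubell (1966). Fixing the evaluator's seed and randomizing the input is the standard method of Yao (1977).

Table 1 lists what each proof requires.

**Table 1: Ingredients of the two proofs.**

| Step | Cheng et al. (2026) | This note |
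|---|---|---|
| Upper bound | Maclaurin, Chernoff, Bernstein, and Hoeffding inequalities | Two variances, Cauchy–Schwarz, and Markov |
| Lower bound, skipped tasks | Spread of unseen coins | Spread of unseen coins (Lemma 2) |
| Lower bound, unseen runs | Coupling of two posteriors, posterior variance bounds, a fourth moment, and Paley–Zygmund | Lemma 2 again |
| Lower bound, small $M$ or small $M/D$ | A separate pair of priors | No separate construction |

## 3 Problem setup: a fixed grid and a hard budget

Fix integers $M,K\ge1$, $L\ge3$, and $0\le t\le M$. Each of $M$ tasks has $L$ planned runs of at most $K$ steps. A *cohort* $\mathcal C$ assigns to run $j$ of task $i$ a time $T_{ij}\in\{1,\dots,K+1\}$. This is the step of the decisive event that ends the run, and $K+1$ means that there is none. The labels and the score are

$$
Y_{ij}=\mathbf 1\{T_{ij}>K\},\qquad \theta=\frac1{ML}\sum_{i=1}^M\sum_{j=1}^L Y_{ij}.
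$$

A cohort is *pure* if its labels are constant within each task. Write $\mathcal P$ for the set of pure cohorts.

A *policy* makes choices using its past observations and a random seed $R$ whose law does not depend on the cohort. It may advance an unfinished run from step $u$ to step $u'\le K$. It then pays $\min(T_{ij},u')-u$ and learns whether, and when, the event occurred in those steps. The class $\Pi^{\rm all}_{M,t}$ consists of the policies that spend at most $(M+t)K$ on every cohort and seed. The subclass $\Pi_{M,t}$ consists of those that always learn at least one label in each task.

**Honest intervals.** The evaluator reports an interval $I$, of width $|I|$, determined by the observations and the seed. It is *honest* if $\mathbb P_R(\theta\notin I)\le\alpha$ for every cohort, pure or not. Write $\mathcal I_\alpha(\pi)$ for the honest intervals of a policy $\pi$. An *audit* is a second run on a task, and a *disagreement* is an audit whose label differs from the first.

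## 4 How unseen outcomes determine interval width

We state the two laws together, describe the design that attains them, and explain the lower bound. Appendices A and B contain the complete proofs.

### 4.1 One statement for both coverage requirements

**Theorem 1 (Sharp width rates with and without full task coverage).** *Let $(\Pi,D)$ be either $(\Pi_{M,t},\,t+1)$ or $(\Pi^{\rm all}_{M,t},\,t+\sqrt M)$. For all $M,K\ge1$, $L\ge3$, $0\le t\le M$, and $0<\alpha<1/6$,*

$$
\frac{1-6\alpha}{30\sqrt{MD}}\;\le\;
\inf_{\pi\in\Pi,\ I\in\mathcal I_\alpha(\pi)}\ \sup_{\mathcal C\in\mathcal P}\ \mathbb E_R|I|
\;\le\;\frac{3}{\alpha\sqrt{MD}}. \tag{1}
$$

*A nonadaptive design that audits a uniform subset of fixed size satisfies the upper bound on all pure cohorts. Every policy in $\Pi$ with an honest interval satisfies the lower bound on some pure cohort.*

The two choices of $(\Pi,D)$ give Theorems 3 and 4 of Cheng et al. (2026), respectively.

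### 4.2 Attaining the rates with random audits

The design skips $s$ tasks. Take $s=0$ under full coverage, and $s=\max\{0,\lfloor(\sqrt M-t)/2\rfloor\}$ when tasks may be skipped. Set $n=M-s$ and $q=t+s$.

Put the tasks in uniformly random order. Complete one uniformly chosen run in each of the first $n$ tasks, and let $\widehat\theta$ be the mean of these $n$ labels. Audit each of the first $q$ tasks with a uniformly chosen different run, and let $d$ count the disagreements. Report the closed interval

$$
I=\widehat\theta\pm\frac1\alpha\sqrt{\frac{2(1+d)}{MD}}. \tag{2}
$$

The interval is honest because an unknown quantity cancels. With $\mu=\mathbb E_R d$, the mean squared error is at most $(1+\mu)/(MD)$, while the mean of $1/(1+d)$ is at most $2/(1+\mu)$. Appendix A proves these two bounds and multiplies them.

### 4.3 Why adaptive sampling cannot do better

A narrow interval cannot reliably predict a sum of unseen coins.

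**Lemma 2 (Spread of unseen coins).** *Let $\xi_1,\dots,\xi_m$ be independent fair bits, where $m\ge1$, and let $a_1,\dots,a_m\ge a>0$. A fixed interval of width less than $a\sqrt m/4$ contains $\sum_j a_j\xi_j$ with probability at most $1/2$.*

We first generate a pure cohort with one coin per task. We then generate alternatives in which $k\approx M/D$ random tasks have three coins each. An evaluator who skips at least $k$ tasks leaves $k$ coins unseen even in the pure cohort. An evaluator who skips fewer makes, on average over the choice of the three-coin tasks, at most one repeat among them. The same observations are then likely under the alternatives, where at least $k$ coins remain unseen. Either way, Lemma 2 shows that a narrow interval often misses the score.

Three coins are used because the budget allows up to two runs per task on average. A third coin can stay unseen even when $t=M$ and $k=1$.

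## 5 Conclusion

Both replication laws follow from two variance calculations and a count of unseen coins. The rates hold uniformly in the number and length of the planned runs.

The interval (2) is designed for a short proof. Its constant grows as $1/\alpha$, whereas that of the Audit interval of Cheng et al. (2026) grows logarithmically. We do not propose (2) as a practical replacement for their Audit or Joint intervals.

# Supplementary Material (Appendix)

## A The upper bound for both policy classes

Fix any cohort. All expectations in this appendix are over the design of Section 4.2.

**The allocation.** Both choices of $s$ satisfy

$$
t+2s\le M,\qquad 2sD\le M,\qquad D\le2(q+1). \tag{3}
$$

The first two are immediate if $s=0$. If $s>0$, they follow from $2s\le\sqrt M-t$ and $D=t+\sqrt M$. The third is immediate under full coverage, and otherwise follows from $2(s+1)>\sqrt M-t$.

The first inequality gives $q\le n$ and $n\ge M/2$. The design is therefore well defined, and it completes $n+q=M+t$ runs, which is within budget.

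**Variance of the disagreement count.** Let $p_i$ be the mean label of task $i$, and put $v=M^{-1}\sum_i p_i(1-p_i)\le1/4$. Before ordering the tasks, draw a uniform ordered pair of distinct runs independently in every task. Call their labels $X_i,X_i'$. The design reveals those it needs.

Task $i$ is audited with probability $q/M$, and $\mathbb P(X_i\ne X_i')=2p_i(1-p_i)L/(L-1)$. Two given tasks are both audited with probability at most $(q/M)^2$. Hence $d$ is a sum of indicators with nonpositive covariances, and

$$
\mu:=\mathbb E d\ge2qv,\qquad \operatorname{Var}(d)\le\mu.
$$

Apply the identity $y^2/x=2y-x+(x-y)^2/x$ with $x=1+d\ge1$ and $y=1+\mu$. Taking expectations gives

$$
\mathbb E\frac1{1+d}\le\frac{1+\mu+\operatorname{Var}(d)}{(1+\mu)^2}\le\frac2{1+\mu}. \tag{4}
$$

**Variance of the estimate.** The average $\bar X=M^{-1}\sum_iX_i$ has mean $\theta$ and variance $v/M$. Given all the $X_i$, the quantity $n\widehat\theta$ equals $M\bar X$ minus the sum of $s$ bits drawn from them without replacement. That sum has mean $s\bar X$ and variance at most $s/4$. Thus $\widehat\theta$ has conditional mean $\bar X$ and conditional variance at most $s/(4n^2)\le s/M^2$. By (3),

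$$
\mathbb E(\widehat\theta-\theta)^2\le\frac vM+\frac s{M^2}
\le\frac{2(q+1)v+1/2}{MD}\le\frac{1+\mu}{MD}. \tag{5}
$$

**Coverage and width.** By Cauchy–Schwarz, (4), and (5),

$$
\mathbb E\frac{|\widehat\theta-\theta|}{\sqrt{1+d}}\le\sqrt{\frac2{MD}}.
$$

Markov's inequality shows that (2) misses $\theta$ with probability at most $\alpha$. On a pure cohort $d=0$, so its width is $2\sqrt2/(\alpha\sqrt{MD})$. This proves the upper bound in (1). ∎

## B The lower bound for both policy classes

**Proof of Lemma 2.** The largest point probability of $\operatorname{Bin}(m,1/2)$ is $\beta=\prod_{j=1}^{\lceil m/2\rceil}\frac{2j-1}{2j}$. It satisfies $\beta\le1/2$ and $\beta^2\le\prod_{j=1}^{\lceil m/2\rceil}\frac{2j-1}{2j+1}\le1/m$.

Generate the bits by ordering the indices uniformly, drawing an independent $Z\sim\operatorname{Bin}(m,1/2)$, and setting exactly the first $Z$ bits to one. Given the order, the possible sums are at least $a$ apart, and each has probability at most $\beta$. Suppose the interval contains $N$ of them. If $N\le1$, then $N\beta\le1/2$. If $N\ge2$, then $N\le2(N-1)<\sqrt m/2$, and again $N\beta\le1/2$. ∎

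**The priors.** Fix a policy in $\Pi$ and an honest interval. Set

$$
k=\max\{1,\lfloor M/D\rfloor\},\qquad w=\frac{\sqrt k}{20M}.
$$

Then $M/(2D)\le k\le M$, so $w\ge1/(30\sqrt{MD})$.

We use only cohorts with $T_{ij}=K+Y_{ij}$. On these, the first $K-1$ steps of a run carry no information and each label costs $K$. The policy therefore learns at most $M+t$ labels.

Split the runs of each task into three fixed blocks, each of size at least $\lfloor L/3\rfloor\ge L/5$. For a set $S$ of tasks, define a prior $P_S$ using $M+2|S|$ independent fair coins:

- A task outside $S$ has one coin, which gives all of its labels.
- A task in $S$ has three coins, each giving all the labels of one block.

The prior $P_\varnothing$ is supported on pure cohorts. Under every $P_S$, the score is a weighted sum of the coins, with all weights at least $1/(5M)$.

**Counting seen and unseen coins.** Fix the seed, so that the evaluator is deterministic. Its *transcript* $\tau$ lists the completed runs and their labels in order, and determines $I$. By induction on the evaluator's choices, a cohort produces a possible transcript $\tau$ exactly when it has the listed labels at the listed runs. Conditioning on $\tau$ therefore fixes the coins of those runs and leaves all other coins independent and fair.

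Call $\tau$ *narrow* if $P_\varnothing(\tau)>0$ and its interval has width less than $w$. Fix a narrow $\tau$. Let $b_i$ be the number of blocks of task $i$ in which it reveals a label, and let $z$ count the tasks with $b_i=0$. Put $e_i=\max\{b_i-1,0\}$ and $e_S=\sum_{i\in S}e_i$. The budget gives

$$
\sum_i e_i=\sum_i b_i-(M-z)\le t+z. \tag{6}
$$

The labels in $\tau$ agree within tasks, so they are consistent with every $P_S$. Under $P_S$ they fix exactly $M-z+e_S$ coins. Hence

$$
P_S(\tau)=2^{-e_S}P_\varnothing(\tau),\qquad\text{and}\qquad z+2|S|-e_S\ \text{ coins are unseen}. \tag{7}
$$

Whenever at least $k$ coins are unseen, Lemma 2 with $a=1/(5M)$ gives $P_S(\theta\notin I\mid\tau)\ge1/2$.

**Narrow intervals cause errors.** Let $\bar P$ be the average of $P_S$ over all sets $S$ of size $k$. We claim that every narrow transcript satisfies

$$
P_\varnothing(\tau)\le2P_\varnothing(\tau,\ \theta\notin I)+4\bar P(\tau,\ \theta\notin I). \tag{8}
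$$

If $z\ge k$, at least $k$ coins are unseen under $P_\varnothing$, and the first term suffices.

Suppose $z<k$. Then $k(t+z)\le M$. For $k=1$ this is just $t\le M$. For $k\ge2$ we have $k\le M/D$ and $t+z\le D$, because $z=0$ under full coverage and $z<M/D\le\sqrt M$ otherwise. By (6), the average of $e_S$ over sets of size $k$ is thus at most $k(t+z)/M\le1$. For each such set,

$$
P_S(\tau,\ \theta\notin I)\ge\frac{2-e_S}{4}\,P_\varnothing(\tau).
$$

Indeed, if $e_S\in\{0,1\}$, this follows from (7), since at least $2k-1\ge k$ coins are unseen. If $e_S\ge2$, the right side is nonpositive. Averaging over $S$ gives $\bar P(\tau,\ \theta\notin I)\ge P_\varnothing(\tau)/4$, which proves (8).

**From errors to expected width.** Sum (8) over the narrow transcripts and then average over the seed. Neither prior depends on the seed, so honesty bounds both error probabilities by $\alpha$:

$$
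\mathbb E_R P_\varnothing(|I|<w)\le2\,\mathbb E_R P_\varnothing(\theta\notin I)+4\,\mathbb E_R\bar P(\theta\notin I)\le6\alpha.
$$

The expected width, averaged over the pure cohorts drawn from $P_\varnothing$, is therefore at least $(1-6\alpha)w$. At least one of these finitely many cohorts has

$$
\mathbb E_R|I|\ge(1-6\alpha)w\ge\frac{1-6\alpha}{30\sqrt{MD}}.
$$

This completes the proof of Theorem 1. ∎
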